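# The Price of Partial Work in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated networks are heterogeneous in two ways: devices hold different data, and they finish different amounts of local work. The FedProx framework measures the first by a dissimilarity $B$ and the second by an inexactness $\gamma$. Its analysis gives sufficient conditions for convergence, which require $\gamma B<1$ and $K>B^2$ devices per round. In this work, we determine what *any* server can achieve in this framework. For $L$-smooth non-convex losses with initial gap $\Delta$, with $0<\gamma B<1$ and $B$ above an absolute constant, the minimax number of rounds needed to reach $\|\nabla f\|^2\le\epsilon$ is

$$\Theta\!\left(\frac{L\Delta}{\epsilon}\left[\frac1{1-\gamma B}+\frac{B^2}{K(1-\gamma B)^2}\right]\right)$$

for every $K\ge1$. FedProx with a server step size attains this rate. The lower bound covers all randomized servers and all positive proximal parameters, and holds even when every device has the same Hessian. The boundary $\gamma B=1$ is sharp: beyond it, every server needs a number of replies exponential in the dimension, even for least squares with a shared minimizer. When inexactness varies across devices, the threshold is set by its root mean square.

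## 1 Introduction

In federated learning, a server trains a model by repeatedly asking a few devices, drawn from a very large network, to improve it on their own data (McMahan et al., 2017). The replies disagree because the data differ (*statistical heterogeneity*). They are also unfinished to varying degrees because the hardware differs (*systems heterogeneity*).

Li et al. (2020) proposed FedProx to treat both at once. Each device applies a solver of its choice to a proximal subproblem, and promises only to reduce the gradient of that subproblem by a factor $\gamma$. The data enter through a bound $B$ on the size of local gradients relative to the global one. Their central observation is that the two kinds of heterogeneity interact: accepting partial work acts like an increase in statistical heterogeneity. Their theorem requires $\gamma B<1$ and $B<\sqrt K$, and gives at best $O(LB^2\Delta/\epsilon)$ rounds.

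That theorem concerns one method, and its conditions are only sufficient. A server might do much better by repeating queries, adapting the proximal parameter, monitoring the loss, or combining replies nonlinearly. It has therefore been unclear whether the interaction belongs to the problem or to the proof, and how much partial work really costs.

In this work, we answer both questions. The condition $\gamma B<1$ is an information-theoretic threshold, with the constant exactly one. The condition $B<\sqrt K$ can be removed. Below the threshold, we give upper and lower bounds that match up to absolute constants, uniformly as $\gamma B\to1$. They make the observation of Li et al. quantitative: in the cost of device sampling, **partial work turns dissimilarity $B$ into $B/(1-\gamma B)$**. They also show that FedProx is minimax optimal in its own framework. It needs no modification when $K\le2B$, and only a server step size otherwise.

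Section 2 reviews earlier work, and Section 3 defines the protocol and the algorithm. Section 4 states the results and explains the main ideas. Complete proofs are in Appendix A.

## 2 Background and Related Work

**Analyses of FedProx.** Our model and assumptions come from Li et al. (2020). Yuan and Li (2022) remove the dissimilarity assumption for Lipschitz losses, using sufficiently accurate local solutions. Li, Acharya and Richtárik (2024) add server extrapolation, and Li and Richtárik (2024) study it with inexact solutions in the convex case. Wang et al. (2020) show that unequal local work changes the objective that averaging optimizes. These works analyze particular algorithms. Methods that keep correction terms on the devices can tolerate relative errors without a dissimilarity bound (e.g., Dai, Pan and Yan, 2026), but they use a different protocol.

**Biased gradients.** With a large proximal parameter, an inexact reply is essentially a biased stochastic gradient. Our upper bound has the same form as that of Ajalloeian and Stich (2020) for biased SGD, and its proof is a short adaptation of such arguments to errors that may depend on the sampled devices. Our main contribution is the lower bounds.

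**Lower bounds.** Carmon et al. (2020) and Arjevani et al. (2023) prove tight bounds for finding stationary points with exact and unbiased gradients. We borrow their strategy of hiding a chain of coordinates by a random rotation, which Woodworth and Srebro (2016) used for convex proximal oracles. The stochastic instances of Arjevani et al. do not make every sampled loss $L$-smooth, and their bounds concern gradient queries. They also lose constant factors in the gradient norm, whereas locating a threshold allows no such loss.

Drori and Shamir (2020) treat additive noise, but for variants of SGD. Vasin and Gasnikov (2026) prove lower bounds for linear-span methods on strongly convex quadratics with relative gradient errors. The closest threshold we know is the dissimilarity-dependent breakdown point of Allouah et al. (2023), where some workers are Byzantine. Here every device keeps its promise. To our knowledge, no matching lower bound was previously known for the inexact FedProx protocol.

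## 3 Federated Optimization: Methods

The goal is to find a stationary point of

$$f(w)=\sum_{k=1}^Np_kF_k(w)=\mathbb E_k[F_k(w)],\qquad w\in\mathbb R^d,$$

where $p$ is a probability vector. Each $F_k$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. We call $w$ *$\epsilon$-stationary* if $\|\nabla f(w)\|^2\le\epsilon$.

**Definition 1 (Inexact reply; Li et al., 2020).** A point $y$ is a $\gamma$-inexact reply of device $k$ to the query $(w,\mu)$ if

$$\|\nabla F_k(y)+\mu(y-w)\|\le\gamma\|\nabla F_k(w)\|.$$

The left side is the gradient norm of the subproblem $F_k+\frac\mu2\|\cdot-w\|^2$ at $y$. The value $\gamma=1$ allows a device to do no work.

### 3.1 General servers

In each round, $K$ devices are drawn independently from $p$. The server sees their identities and sends each one a query $(w,\mu)$ with $\mu>0$. Queries may differ between devices, and may be arbitrary measurable, randomized functions of the history.

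In round $t$, device $k$ returns a $\gamma_k^t$-inexact reply. The levels $\gamma_k^t\in[0,1]$ are fixed before the devices are drawn, and satisfy

$$\sum_kp_k(\gamma_k^t)^2\le\gamma^2. \tag{1}$$

Because the framework allows any local solver, a guarantee must hold for all such replies.

### 3.2 FedProx with a server step size

> **Algorithm 1.** Input: $K,\mu,\eta$, and $w^0=0$. For $t=0,1,\dots$:
>
> 1. Draw $K$ devices and send each the query $(w^t,\mu)$.
> 2. Let $\bar y^t$ be the average of their replies.
> 3. Set $w^{t+1}=w^t+\eta\mu(\bar y^t-w^t)$.

The choice $\eta=1/\mu$ gives the original FedProx.

## 4 Convergence Analysis

### 4.1 Local dissimilarity

**Assumption 1 (Bounded dissimilarity; Li et al., 2020).** For some $B\ge1$, we have $\mathbb E_k\|\nabla F_k(w)\|^2\le B^2\|\nabla f(w)\|^2$ whenever $\|\nabla f(w)\|^2>\epsilon$.

Let $R^*$ be the least $R$ for which some server sends an $\epsilon$-stationary point within $R$ rounds, with probability at least $1/2$. The server must do so for every network satisfying our assumptions, of any size and dimension, and for all admissible replies. It knows $L,\Delta,B,\gamma$ and $\epsilon$. When $\gamma B<1$, we write

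$$\theta=1-\gamma B,\qquad \Phi=\frac1\theta+\frac{B^2}{K\theta^2}.$$

### 4.2 FedProx analysis

**Theorem 2 (Convergence up to the threshold).** *Let Assumption 1 and (1) hold with $\gamma B<1$, and let $K\ge1$. Run Algorithm 1 with*

$$\mu\ge\frac{5LB}\theta,\qquad \frac1\eta=L\Big(4+\frac{13B^2}{K\theta}\Big).$$

*Whenever $w^t$ is not $\epsilon$-stationary, the expectation given the past satisfies*

$$\mathbb E[f(w^{t+1})]\le f(w^t)-\frac{\|\nabla f(w^t)\|^2}{52L\Phi}.$$

*The expected index of the first $\epsilon$-stationary iterate is at most $52L\Delta\Phi/\epsilon$.*

The proof is in Appendix A.1. If $K\le2B$, the choice $\mu=1/\eta$ is allowed, so the theorem covers unmodified FedProx. If the dissimilarity bound holds everywhere, summing the decreases also gives $\frac1R\sum_{t<R}\mathbb E\|\nabla f(w^t)\|^2\le52L\Delta\Phi/R$.

### 4.3 A matching lower bound

Our main result is that no server can improve on this rate.

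**Theorem 3 (Lower bound for all servers).** *There are absolute constants $c_0>0$ and $B_0\ge2$ with the following property. Let $B\ge B_0$, $0<\gamma<1/B$, $K\ge1$ and $\epsilon\le c_0L\Delta$. For every server, there are a network satisfying our assumptions and $\gamma$-inexact replies such that, with probability at least $3/4$, no point sent in the first*

$$c_0\,\frac{L\Delta}\epsilon\left(\frac1{1-\gamma B}+\frac{B^2}{K(1-\gamma B)^2}\right)$$

*rounds is $\epsilon$-stationary.*

*The local losses differ only by linear terms, and $\mathbb E_k\|\nabla F_k-\nabla f\|^2=(B^2-1)\epsilon$ everywhere. The bound still holds if the server is told the exact values and gradient norms of $f$ and of every $F_k$ at all queries and replies.*

The last statement covers line searches, as well as the loss-based tuning of $\mu$ suggested by Li et al.

The proof is in Appendix A.2. After rescaling so that $\epsilon=1$, the server must discover a chain of hidden directions. Each device adds its own linear term of size about $B$, which entitles it to an error of $\gamma B=1-\theta$. It spends this error to cancel all but $O(\theta)$ of the gradient along the next hidden direction. Because orthogonal errors add in squares, it can also afford a mask of size about $\sqrt\theta$, shared by all devices in the round. The server then faces a signal of size $\theta$ in noise of squared size $\theta+B^2/K$. Each direction therefore costs about $\Phi$ rounds.

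The difficulty is to build a function for which this accounting is valid. Wherever the server can reach, the gradient must have norm at least one, while its hidden part has norm at most one. In addition, neither a long query nor a long proximal step may unlock the next direction. We obtain both properties by making the function behave locally like a Euclidean distance, and by closing the next link of the chain away from the chain's own coordinates.

**Corollary 4 (Minimax rate).** *Let $B\ge B_0$, $0<\gamma\le1$ and $\epsilon\le c_0L\Delta$. Then $R^*=\Theta(L\Delta\Phi/\epsilon)$ if $\gamma B<1$, and $R^*=\infty$ if $\gamma B\ge1$.*

*Proof.* For the first claim, combine Theorem 3 with Theorem 2 and Markov's inequality. For the second, a $\gamma'$-inexact reply is $\gamma$-inexact whenever $\gamma'\le\gamma$. Apply Theorem 3 and let $\gamma'\uparrow1/B$. ∎

The result has a particularly simple form under bounded variance.

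**Corollary 5 (Bounded variance).** *Replace Assumption 1 by $\mathbb E_k\|\nabla F_k-\nabla f\|^2\le\sigma^2$. Let $0<\gamma<1$ and $\epsilon\le\min\{c_0L\Delta,\sigma^2/B_0^2\}$, and put $\epsilon_*=\gamma^2\sigma^2/(1-\gamma^2)$. Then $R^*=\infty$ for $\epsilon\le\epsilon_*$, and otherwise*

$$R^*=\Theta\left(\frac{L\Delta}{\epsilon-\epsilon_*}+\frac{L\Delta\sigma^2}{K(\epsilon-\epsilon_*)^2}\right).$$

*Proof.* Take $B^2=1+\sigma^2/\epsilon$. Bounded variance implies Assumption 1, and the network of Theorem 3 has variance $\sigma^2$. Now use $1-\gamma^2B^2=(1-\gamma^2)(\epsilon-\epsilon_*)/\epsilon$. When this quantity is positive, it lies in $[\theta,2\theta]$, and $\gamma<1/2$. ∎

Thus the optimal rate is that of minibatch SGD, with accuracy measured from the floor $\epsilon_*$.

### 4.4 Beyond the threshold

One might hope that the threshold disappears for convex losses, for a shared minimizer, or when the server can return to the same devices. The next theorem rules out all three. It also shows that the root mean square in (1) is the right summary of variable work.

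**Theorem 6 (Exponential hardness).** *Fix a finitely supported distribution of inexactness levels in $(0,1]$, with root mean square $\gamma$ and minimum $\gamma_{\min}$. Suppose $\gamma B>1$, and put*

$$n=\Big\lceil\frac1{B^2-1}\Big\rceil,\qquad b^2=\frac{\gamma_{\min}^2}2\Big(1-\frac1{\gamma^2B^2}\Big).$$

*Let $d\ge n+2$. Consider any server that observes only the replies, even one that chooses its devices and may use $\mu=0$. There are a network with this distribution of levels and admissible replies such that:*

1. *The losses are convex, $1$-smooth quadratics with a common minimizer, $f$ is $B^{-2}$-strongly convex, and the dissimilarity bound holds at every point.*
2. *With probability at least $1/2$, each of the first $\frac14e^{b^2(d-n)/2}$ queries satisfies $\|\nabla f(w)\|^2\ge\frac12\|\nabla f(0)\|^2$.*

The proof is in Appendix A.3. For a single level and $B\ge\sqrt2$, the network has two devices, and the task is to intersect two lines.

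## 5 Conclusion

We have determined the round complexity of solver-agnostic federated optimization. Systems and statistical heterogeneity interact through the margin $1-\gamma B$. FedProx with a server step size is optimal while this margin is positive, and no dimension-free guarantee is possible once it vanishes.

These are worst-case statements about what the promise of $\gamma$-inexactness provides, so a particular solver may do better. Theorem 3 also uses a network large enough that sampled devices rarely return. When they do return, variance reduction may improve the sampling term, although Theorem 6 shows that the threshold remains. Passing it requires more from the devices, such as correction terms or a stronger promise about their solvers.

## A Complete Proofs

### A.1 Proof of Theorem 2

Condition on the past. Write $w=w^t$, $g_k=\nabla F_k(w)$ and $g=\nabla f(w)$. A reply $y$ of device $k$ satisfies $\mu\|y-w\|\le2\|g_k\|+L\|y-w\|$. Since $\mu-L\ge4LB/\theta$,

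$$\|\mu(w-y)-g_k\|\le\gamma_k^t\|g_k\|+L\|y-w\|\le\Big(\gamma_k^t+\frac\theta{2B}\Big)\|g_k\|=:X_k.$$

By Cauchy–Schwarz, (1) and Assumption 1,

$$\mathbb E_kX_k\le(1-\theta/2)\|g\|,\qquad \mathbb E_kX_k^2\le\tfrac94B^2\|g\|^2.$$

Decompose $G=\mu(w-\bar y^t)$ as $g+z+e$, where $g+z$ is the average of the sampled $g_k$. Then $\mathbb Ez=0$ and $\mathbb E\|z\|^2\le B^2\|g\|^2/K$. Whatever the replies, $\|e\|$ is at most the average of the sampled $X_k$. Hence

$$I:=\mathbb E\langle g,G\rangle\ge\frac\theta2\|g\|^2,\qquad \mathbb E\|e\|^2\le\Big(1+\frac{9B^2}{4K}\Big)\|g\|^2.$$

Using $\mathbb E\|g+e\|^2=2I+\mathbb E\|e\|^2-\|g\|^2$, we obtain

$$\mathbb E\|G\|^2\le2\mathbb E\|g+e\|^2+2\mathbb E\|z\|^2\le4I+\frac{13B^2}{2K}\|g\|^2\le\frac I{L\eta}.$$

Smoothness now gives

$$\mathbb Ef(w-\eta G)\le f(w)-\frac{\eta I}2\le f(w)-\frac{\eta\theta}4\|g\|^2,$$

and $\eta\theta/4\ge1/(52L\Phi)$. Let $t_\epsilon$ be the index of the first $\epsilon$-stationary iterate. Summing up to $\min\{t_\epsilon,R\}$ gives $\mathbb E\min\{t_\epsilon,R\}\le52L\Delta\Phi/\epsilon$. Let $R\to\infty$. ∎

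### A.2 Proof of Theorem 3

We first take $\epsilon=1$ and an integer chain length $T\ge1$. We rescale in Step 6.

#### Step 1: The hard function

Fix the following smooth functions on $\mathbb R$, each constant near $+\infty$ and near $-\infty$.

- $\tau$ is nondecreasing, with $\tau=0$ on $(-\infty,1]$ and $\tau=1$ on $[2,\infty)$.
- $\varphi\ge0$ is supported in $[-2,50]$. It has $-\frac18\le\varphi'\le1$ everywhere, $\varphi'\ge0$ on $(-\infty,2]$, and $\varphi'=1$ on $[-1,2]$.
- $\psi=0$ on $(-\infty,\frac12]$, with $0\le\psi'\le\frac14$ everywhere and $\psi'=\frac14$ on $[1,50]$.
- $\omega\ge0$ has $0\le\omega'\le\frac18$ and $\sup\tau'\cdot\sup\omega\le\frac18$. On $[-1,1]$, $\omega'\ge\omega_0$ for a constant $\omega_0\in(0,\frac18]$.
- $\chi\ge1$ has $-1\le\chi'\le0$, with $\chi'=-1$ on $[0,g_0]$, where $g_0=(2\omega_0^{-2}+1)\sup\varphi$.

Also fix a smooth nondecreasing $\Gamma$ with $\Gamma=0$ on $[0,\frac12]$ and $\Gamma'=1+(2+\sup\chi)\sup\tau'$ on $[1,\infty)$.

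For $x\in\mathbb R^d$, use the convention $x_0=2$ and define

$$P=\sum_{j=1}^T\big[\psi(x_j)+\tau(x_j)\omega(x_{j-1})\big],\qquad g=\sum_{j=1}^T\tau(x_{j-1})\varphi(x_j),\qquad q=\chi(g),$$

$$x^-=x-\sum_{j=1}^T(x_j)_+e_j,\qquad r=\|x^-\|,\qquad D=\sqrt{r^2+q^2}.$$

Thus $r$ is the distance to the cone generated by $e_1,\dots,e_T$. Our hard function is

$$H(x)=(1-\tau(r))D+\Gamma(r)-(1-\tau(r/T))P.$$

Its gradient is

$$\nabla H=\kappa x^--\sum_{j=1}^T\pi_je_j, \tag{2}$$

where

$$\kappa r=-\tau'(r)D+(1-\tau(r))\frac rD+\Gamma'(r)+\tau'(r/T)\frac PT,$$

$$\pi_j=(1-\tau(r/T))\,\partial_jP+\lambda\,\partial_jg,\qquad \lambda=-(1-\tau(r))\chi'(g)\frac qD\in\Big[0,\frac qD\Big].$$

Omitting any term with index $T+1$, we have

$$\partial_jP=\psi'(x_j)+\tau'(x_j)\omega(x_{j-1})+\tau(x_{j+1})\omega'(x_j)\in[0,\tfrac12],$$

$$\partial_jg=\tau(x_{j-1})\varphi'(x_j)+\tau'(x_j)\varphi(x_{j+1}).$$

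The function $\kappa$ is continuous. It equals $1/D$ for $r\le\frac12$, and is at least $1/D$ for $r\le1$. The choice of $\Gamma$ gives $\kappa r\ge1$ for $r\ge1$. Everywhere, $\kappa r\le C$ for an absolute constant $C\ge1$.

**Lemma 7.** *There is an absolute constant $\ell$ such that $H$ is $\ell$-smooth and $H(0)-\inf H\le\ell T$. The gradient of $H$ is bounded. If $r\ge1$, or if $x_j<2$ for some $1\le j\le T$, then $\|\nabla H(x)\|\ge1$.*

*Proof.* The Hessians of $P$ and $g$ are tridiagonal with bounded entries, so they have norm $O(1)$. Since $g\ge0$, this gives $\|\nabla g\|^2=O(g)$. Since $\chi'$ has compact support, $q$ and its first two derivatives are $O(1)$.

The map $x^-=\nabla(r^2/2)$ is $1$-Lipschitz, so $\nabla r$ is locally $O(1)$-Lipschitz where $r\ge\frac12$. Also, $D$ is a smooth function of $r^2$ and $q\ge1$. The first two terms of $H$ therefore have bounded, $O(1)$-Lipschitz gradients. For the third term, use $0\le P=O(T)$ and $\|\nabla P\|\le\sqrt T$, noting that each differentiation of $\tau(r/T)$ brings a factor $1/T$. This proves smoothness and boundedness of the gradient. The gap bound follows from $H\ge-P$ and $H(0)\le\sup\chi$.

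If $x_j<0$, then $\pi_j\ge0$. Hence $\langle x^-,\sum_j\pi_je_j\rangle\le0$, and (2) gives

$$\|\nabla H\|^2\ge(\kappa r)^2+\sum_j\pi_j^2. \tag{3}$$

This settles the case $r\ge1$. Now suppose $r<1$, so that every $x_j>-1$.

If $g\le g_0$, then $\lambda=q/D$. Let $j\ge1$ be the first index with $x_j<2$. Then $\partial_jg\ge1$, and the right side of (3) is at least $(r^2+q^2)/D^2=1$.

If $g>g_0$, call $j$ *active* when $\pi_j\ge\omega_0$. An index is active if $x_j\in[1,50]$, since then $\pi_j\ge\frac14-\frac18$. An index $j<T$ is also active if $x_j\le1$ and $x_{j+1}\ge2$.

A nonzero term of $g$ has $x_{j-1}>1$ and $x_j<50$. So either $j$ is active, or $j-1$ ends a maximal run of indices in $\{0,\dots,T\}$ whose coordinates exceed $1$. Every such run, except the one containing $0$, starts at some $l$ with $x_{l-1}\le1<x_l$. Then $l$ or $l-1$ is active, and these pairs are disjoint for different runs. If $A$ indices are active, it follows that $g\le(2A+1)\sup\varphi$. Thus $A>\omega_0^{-2}$, and (3) completes the proof. ∎

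#### Step 2: The hidden part of the gradient

Let $c_1=1-\sup\chi/\sqrt{(\sup\chi)^2+1/4}$, so that $q/D\le1-c_1$ when $r\ge\frac12$. Fix a positive absolute constant $c\le\frac18$ with $2Cc\le\min\{\frac12,c_1\}$. Put

$$\delta=\min\Big\{\frac c4,\ \frac1{8T},\ \frac{\theta}{18CB},\ \frac{\gamma B}{4C}\Big\}.$$

For a stage $m\in\{1,\dots,T\}$, let $x'$ be $x$ with its first $m-1$ coordinates set to zero. Call $x$ *$m$-blind* if

$$|x_m|\le c\|x'\|,\qquad \|(x_{m+1},\dots,x_T)\|\le\delta\|x'\|.$$

Let $\alpha(x)$ be $\pi_m+\kappa(x_m)_+$, clipped to $[0,2]$. Define

$$G_m(x)=\sum_{j<m}\partial_jH(x)e_j+\kappa x'-\alpha e_m.$$

Let $v(x)=\beta x'-\alpha e_m$ be the point of least norm as $\beta$ ranges over $[0,\kappa]$. Both $G_m$ and $v$ are continuous. Since $\beta$ is a clipped projection coefficient, $\beta\|x'\|\le\alpha\le2$.

**Lemma 8.** *If $x$ is $m$-blind, then $\kappa\|x'\|\le2C$, and*

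$$\|\nabla H(x)\|\ge1,\qquad\|\nabla H(x)-G_m(x)\|\le2C\delta,\qquad\|v(x)\|^2\le1+\delta^2.$$

*Proof.* The coordinates beyond $T$ have norm at least $\|x'\|/2$. Hence $\|x'\|\le2r$ and $\kappa\|x'\|\le2C$. If $r<2$, then $|x_m|\le4c\le\frac12$. Lemma 7 therefore gives $\|\nabla H\|\ge1$ in all cases.

Next, $\pi_j=0$ for $m<j\le T$. This is immediate if $r\ge2T$. Otherwise, all these coordinates have $|x_j|\le4T\delta\le\frac12$, so $\partial_jP=0$. If $\lambda\ne0$, then $r<2$ and $|x_m|\le\frac12$, so $\partial_jg=0$ as well.

Write $\alpha_0=\pi_m+\kappa(x_m)_+$, and note that $\kappa(x_m)_+\le2Cc$. For $r\ge2$, we have $0\le\pi_m\le\frac12$. For $r<2$, we have $\partial_mP=0$ and $\partial_mg\in[0,1]$, so $0\le\pi_m\le q/D$. Thus $\alpha_0\in[0,2]$, and no clipping occurs. By (2),

$$\nabla H-G_m=-\kappa\sum_{m<j\le T}(x_j)_+e_j,$$

which has norm at most $2C\delta$.

If $r\ge\frac12$ or $x_m\le0$, the same estimates give $\alpha\le1$. Taking $\beta=0$ then shows $\|v\|\le1$. In the remaining case, $\kappa=1/D$ and $\|x'\|\le1$. Taking $\beta=\kappa$ gives

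$$\|v\|^2\le\frac{r^2+\delta^2}{D^2}+\pi_m^2\le1+\delta^2.\qquad∎$$

#### Step 3: The network and its replies

Let $\sigma^2=B^2-1$, and choose $B_0$ so that $\sigma^2\ge128/c^2$. In particular, $\sigma\ge16$. Set

$$(\iota,\zeta^2)=\begin{cases}(4\theta,\ \theta/4)&\text{if }\theta\le1/8,\\(1,\ 0)&\text{otherwise,}\end{cases}$$

$$\nu=\frac{\sigma^2}{16K}+\zeta^2,\qquad n=1+\Big\lfloor\frac{c^2\nu}{8\iota^2}\Big\rfloor,\qquad R=Tn.$$

In both cases, $n$ is at least an absolute constant times $\Phi$. Divide rounds $1,\dots,R$ into $T$ stages of $n$ rounds each.

After the first $T$ coordinates, reserve $J=4(RK)^2$ *shift* coordinates and $R$ *mask* coordinates. Let $W$ be the span of all $T+J+R$ of these. There are $2J$ equally weighted devices, with

$$F_k(x)=(1+\theta)H(x)+\langle\xi_k,x\rangle,$$

where $\xi_k$ ranges over $\pm\sigma$ times the shift basis vectors. Then $f=(1+\theta)H$ and $\mathbb E_k\|\nabla F_k\|^2=\|\nabla f\|^2+\sigma^2$. Assumption 1 therefore holds with $\epsilon=1$.

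Let $z_t$ be $\zeta$ times the $t$-th mask basis vector. In round $t$ of stage $m$, define

$$\begin{aligned}M(y)&=G_m(y)-(1-\iota)v(y)-\alpha(y)z_t\\&=\sum_{j<m}\partial_jH(y)e_j+\tilde\kappa y'-\alpha(y)(\iota e_m+z_t),\end{aligned}$$

where $\tilde\kappa=\kappa-(1-\iota)\beta\ge0$. The *candidate reply* of device $k$ to $(w,\mu)$ is a solution of

$$(1+\theta)M(y)+\xi_k+\mu(y-w)=0. \tag{4}$$

The left side is continuous, and its inner product with $y$ is at least $\mu\|y\|^2-O(\|y\|)$. By Brouwer's theorem, the solution set is nonempty, and it is compact. Choose its lexicographically first point. Since $\mu+(1+\theta)\tilde\kappa>0$, equation (4) implies

$$y\in\operatorname{span}\{e_1,\dots,e_{m-1},w,a\},\qquad a=\xi_k+s(\iota e_m+z_t),\quad|s|\le4. \tag{5}$$

The device returns the candidate if it is $\gamma$-inexact. Otherwise, and after round $R$, it returns the lexicographically first exact minimizer of its subproblem, which is coercive. All replies are therefore admissible.

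#### Step 4: Random rotation

Present the server with the losses $F_k\circ U^{-1}$ and the correspondingly rotated replies, where $U$ is a uniformly random orthogonal matrix. We continue to describe points in unrotated coordinates. The following exposure argument is standard (see, e.g., Chewi et al., 2023).

Condition on the server's random seed and on all device draws. In each round, expose the pair $(x,Ux)$ first for each query and then for each reply. Every exposure reveals the image of an already determined vector under $U^{-1}$ or $U$. By induction, $U$ remains uniform among the orthogonal matrices consistent with the exposed pairs. The extra values and gradient norms allowed in the theorem are functions of these pairs, so they do not affect this argument.

For each query, take its component orthogonal to all previously exposed points. If this component is nonzero, call its direction a *probe*. The probes are orthonormal, and each is conditionally uniform in a subspace of dimension at least $d-2RK$. Writing $\Pi_W$ for orthogonal projection onto $W$,

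$$\mathbb E\sum_{\text{probes }u}\|\Pi_Wu\|^2\le\frac{RK\dim W}{d-2RK}.$$

Choose $d$ so that the right side is at most $\delta^2/32$. With probability at least $7/8$, the span $Q$ of the probes then satisfies

$$\|\Pi_Wu\|\le\frac\delta2\|u\|\quad\text{for all }u\in Q. \tag{6}$$

Also, with probability at least $7/8$, the $RK$ draws use distinct shift coordinates. We assume both events from now on.

#### Step 5: Every query is blind

For round $t$ of stage $m$, let $A_t\subseteq W$ be the span of:

- $e_1,\dots,e_{m-1}$;
- all shifts and masks used in earlier stages;
- the vectors $a$ in (5) from earlier rounds of stage $m$.

We prove by induction that all queries in round $t$ lie in $A_t+Q$, and that all candidates in that round are accepted. Given the claims for earlier rounds, the first follows from (5) and the definition of the probes.

Fix a query $w$ to device $k$, with candidate $y$ and vector $a$. Put $A=A_t+\operatorname{span}\{a\}$.

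*Correlation with the hidden direction.* Expand an element $x\in A$ in the spanning vectors, giving coefficient $b_{t',i}$ to the $i$-th vector $a$ from round $t'$ of this stage. Let $S_{t'}=\sum_ib_{t',i}s_{t',i}$, so that $x_m=\iota\sum_{t'}S_{t'}$.

Each earlier round contributes $K$ vectors, so $S_{t'}^2\le16K\sum_ib_{t',i}^2$. Round $t$ contributes one vector. Orthogonality of the shifts and masks gives

$$\|x\|^2\ge\nu\sum_{t'<t}S_{t'}^2+\frac{\sigma^2}{16}S_t^2.$$

By Cauchy–Schwarz,

$$x_m^2\le\iota^2\Big(\frac{n-1}\nu+\frac{16}{\sigma^2}\Big)\|x\|^2\le\frac{c^2}4\|x\|^2.$$

Now let $x=x_A+x_Q\in A+Q$. By (6), both summands have norm at most $\sqrt2\|x\|$. Consequently,

$$|x_m|\le c\|x\|,\qquad |\langle x,o\rangle|\le\delta\|x\|\|o\|\quad\text{for all }o\in W\cap A^\perp. \tag{7}$$

The same holds with $A_t$ in place of $A$. Both spaces contain $e_1,\dots,e_{m-1}$, and both are orthogonal to $e_{m+1},\dots,e_T$. Applying (7) to $w'$ and $y'$ shows that $w$ and $y$ are $m$-blind.

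*The permitted error.* The shift $\xi_k$ is orthogonal to $A_t$. By (2), (7) and Lemma 8,

$$|\langle\nabla H(w),\xi_k\rangle|=\kappa|\langle w',\xi_k\rangle|\le2C\delta\sigma.$$

Therefore

$$\|\nabla F_k(w)\|^2\ge(1+\theta)^2+\sigma^2-8C\delta\sigma\ge B^2.$$

Definition 1 thus permits a residual of norm $\gamma B=1-\theta$.

*The actual error.* By (4) and Lemma 8, with $v$ and $\alpha$ evaluated at $y$,

$$\|\nabla F_k(y)+\mu(y-w)\|\le(1+\theta)\big(2C\delta+\|(1-\iota)v+\alpha z_t\|\big). \tag{8}$$

If $\theta>1/8$, this is at most $4C\delta\le\gamma B$.

Suppose $\theta\le1/8$. The vector $o=z_t-s\zeta^2\xi_k/\sigma^2$ belongs to $W\cap A^\perp$ and has norm at most one. Hence (7) gives $|\langle y',z_t\rangle|\le(\delta+\theta/\sigma)\|y'\|$. Since $\beta\|y'\|\le2$, we get $|\langle v,z_t\rangle|\le2(\delta+\theta/\sigma)$. Using $\sigma\ge16$ and $\delta\le\theta/18$,

$$\begin{aligned}\|(1-\iota)v+\alpha z_t\|^2&\le(1-4\theta)^2(1+\delta^2)+\theta+8\delta+8\theta/\sigma\\&\le(1-4\theta)^2+\tfrac32\theta+9\delta\\&\le(1-2\theta)^2-\theta/2.\end{aligned}$$

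This norm is therefore at most $1-2\theta-\theta/4$. Since $2C\delta\le\theta/4$, the right side of (8) is at most $(1+\theta)(1-2\theta)\le1-\theta$.

In both cases the candidate is accepted, which completes the induction. By Lemma 8, every query in the first $R$ rounds has $\|\nabla f(w)\|\ge1+\theta>1$. This holds with probability at least $3/4$ on average over $U$, and hence for some fixed $U$.

#### Step 6: Rescaling

Replace each loss by

$$\frac{2\ell\epsilon}L\,F_k\Big(\frac{Lx}{2\ell\sqrt\epsilon}\Big),\qquad\text{and take}\qquad T=\Big\lfloor\frac{L\Delta}{4\ell^2\epsilon}\Big\rfloor.$$

For sufficiently small $c_0$, we have $T\ge1$. The new losses are $L$-smooth, the initial gap is at most $\Delta$, and gradients are multiplied by $\sqrt\epsilon$. A proximal parameter $\mu$ corresponds to $2\ell\mu/L$ before rescaling, with the same inexactness. Finally, $R=Tn\ge c_0L\Delta\Phi/\epsilon$ for sufficiently small $c_0$. ∎

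### A.3 Proof of Theorem 6

Write $\mathbb R^d=\mathbb R^n\oplus\mathbb R^{d-n}$, and draw a uniform unit vector $u$ from the second summand. Split the weight of each inexactness level equally among $2n$ devices, and assign them the vectors $v_k\in\{\pm e_1,\dots,\pm e_n\}$. Define angles $\phi_k\in(0,\pi/2)$ by $\sin\phi_k=\gamma_k/(\gamma B)$. Set

$$a_k=\tan\phi_k\,v_k,\qquad l_k=\cos\phi_k\,u-\sin\phi_k\,v_k,\qquad P_k=I-l_kl_k^\top,$$

$$F_k(w)=\tfrac12\|P_k(w-u)\|^2.$$

This is half the squared distance to the line through $a_k$ and $u$. Since $\mathbb E_k\sin^2\phi_k=B^{-2}$, the Hessian of $f$ is

$$A=I-(1-B^{-2})uu^\top-\frac1{nB^2}\sum_{i\le n}e_ie_i^\top\succeq B^{-2}I.$$

Moreover,

$$\mathbb E_k\|\nabla F_k(w)\|^2=(w-u)^\top A(w-u)\le B^2\|\nabla f(w)\|^2.$$

This proves the first claim.

Call a query *uninformative* if its component $\tilde w$ in $\mathbb R^{d-n}$ satisfies $|\langle u,\tilde w\rangle|\le b\|\tilde w\|$. To such a query, device $k$ replies with

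$$y=w-\frac{1-\gamma_k^2}{1+\mu}(w-a_k), \tag{9}$$

which does not depend on $u$. It answers all other queries exactly.

To check that (9) is admissible, put $z=w-a_k$, so that $\nabla F_k(w)=P_kz$. By Cauchy–Schwarz,

$$\langle l_k,z\rangle^2\le(\sin^2\phi_k+b^2)\|z\|^2\le\gamma_k^2\|z\|^2.$$

The vector $e=P_kz-(1-\gamma_k^2)z$ therefore satisfies

$$\gamma_k^2\|P_kz\|^2-\|e\|^2=(1-\gamma_k^2)\big(\gamma_k^2\|z\|^2-\langle l_k,z\rangle^2\big)\ge0.$$

The residual of (9) equals $(P_k+\mu I)e/(1+\mu)$. Its norm is at most $\|e\|\le\gamma_k\|\nabla F_k(w)\|$, as required.

Now simulate the server with (9) as the reply to every query. The resulting queries are independent of $u$. For a fixed unit vector $v$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\Pr(|\langle u,v\rangle|>b)\le2e^{-b^2(d-n)/2}.$$

By a union bound, the first $\frac14e^{b^2(d-n)/2}$ simulated queries are all uninformative with probability at least $1/2$. On this event, the simulation and the real run agree.

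Every uninformative query has $\|w-u\|^2\ge1-b^2\ge\frac12$. Since $A\succeq B^{-2}I$ and $\nabla f(0)=-B^{-2}u$, it follows that $\|\nabla f(w)\|^2\ge\frac12\|\nabla f(0)\|^2$. Averaging over $u$ gives a fixed network with the stated property. ∎
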